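\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{cor}{{\sc Corollary}}[section]
\newtheorem{prop}{{\sc Proposition}}[section]
\newtheorem{defn}{{\sc Definition}}[section]
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\vspace{12pt}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1:}}
\newcommand{\vol}{\operatorname{vol}}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}

\begin{document}

\title{\bf The Worst-Case Revenue Loss of Finite Range Mechanisms without Single-Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A seller offers $d$ goods to one buyer who has continuous and monotone preferences. For one good, \citet{Goswami} shows that strategy-proof and individually rational mechanisms with finite range approximate the optimal revenue on closed intervals of rich single-crossing domains. We remove these restrictions on the domain and determine how large the range must be. Suppose that marginal willingness to pay is at most one and that the marginal utility of money varies by a factor of at most $\kappa$. For fixed $d$ and $\kappa>1$, the worst-case revenue loss from offering only $k$ bundles is $(1+o(1))\,d\log\kappa/(2\log k)$ as $k\to\infty$. For each $d$ we also find the order of this loss uniformly in $k$ and $\kappa\geq1$. With two buyers whose preferences are correlated, approximation by finite range mechanisms can fail.
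\end{abstract}

Key words: strategy-proof, finite range, menu size, income effects, approximation

\section{\bf Introduction}

A seller faces one buyer whose preference over payments and allocations is private information. The preference is continuous and monotone, but it need not be quasilinear. A strategy-proof mechanism amounts to a menu from which the buyer picks a best bundle, and this menu may be infinite. We ask how much expected revenue is lost when the menu may contain only $k$ bundles besides the option of not buying.

The closest work is \citet{Goswami}, whose Theorem 3.1 says that the loss tends to zero. It assumes one good, a closed interval of a rich single-crossing domain, and a non-atomic prior with full support. Its proof retains finitely many bundles of the given menu, and single-crossing ensures that no buyer moves to a much cheaper one. When payments are at most one, that proof needs on the order of $1/\epsilon$ bundles for a loss of $\epsilon$. Without single-crossing, the usual device is to discount expensive bundles more than cheap ones, as \citet{MP} and \citet{HN} do for quasilinear preferences. In this way \citet{HN} show that $(d/\epsilon)^{O(d)}$ bundles suffice for an additive buyer with values in $[0,1]^d$, and \citet{BGN} obtain a multiplicative version for independent unbounded values. \citet{Yang} builds on \citet{MP} to prove a finite approximation lemma in a screening model. \citet{BYZ} find losses of order $k^{-2/d}$ in a quasilinear model of nonlinear pricing. \citet{CM} study finite menus for a buyer with linear utility and a hard budget; such preferences are discontinuous and lie outside our model. We know of no earlier work that determines the loss when both single-crossing and quasilinearity are dropped.

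Our main result, Theorem \ref{thm:main}, does so for $d$ goods, when marginal willingness to pay is at most one and the marginal utility of money varies by a factor of at most $\kappa$. Let $M>0$ solve
\[
M^2\kappa^M=k^{1/d}.
\]
For fixed $d$, the worst loss over all priors has order $\min\{1,1/M\}$, uniformly in $k$ and $\kappa$. It is asymptotic to $1/(2M)$ whenever $M$ and $\kappa^M$ both tend to infinity. Hence the number of bundles needed to guarantee a loss of at most $\epsilon$ has order $\epsilon^{-2d}$ in the quasilinear case $\kappa=1$, but equals $\kappa^{(d+o(1))/(2\epsilon)}$ for every fixed $\kappa>1$. Theorem \ref{thm:all} shows that, for each fixed prior, the approximation holds on every domain of continuous and monotone preferences, with no bounds on them at all. This contains the theorem of \citet{Goswami}. Proposition \ref{prop:two} shows that it does not extend to two correlated buyers.

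The main proof has two parts. The upper bound adapts the rounding and discounting of \citet{HN} and \citet{MP}, with discounts that grow geometrically in the price; for $\kappa=1$ it is essentially their argument. The lower bound uses a chain of buyers, each indifferent between her own bundle and those of all buyers below her. We choose their marginal utilities of money so that, whenever a finite menu keeps one buyer near her own bundle, the utility of the next buyer exceeds hers by a definite factor. There is room for only a limited number of such increases. Section \ref{sec:pre} sets out the model, Section \ref{sec:result} gives the results and their proofs, and Section \ref{sec:con} discusses what remains open.

\section{\bf Preliminaries}\label{sec:pre}

Fix $d\geq1$. A bundle is a point $z=(t,q)$ of $Z=[0,\infty)\times[0,1]^d$, where $t$ is the payment and $q$ lists the shares, or probabilities, of the goods. The null bundle is $(0,0)$. A preference $R$ is a complete and transitive relation on $Z$, with strict part $P$. We write $\|\cdot\|$ for the maximum norm. Logarithms are natural.

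\begin{defn}[CM Preference]\rm
A preference $R$ is {\bf CM} if the sets $\{z':z'Rz\}$ and $\{z':zRz'\}$ are closed for every $z$, and a bundle becomes strictly better whenever $t$ falls or a coordinate of $q$ rises.
\end{defn}

\begin{defn}[Prior]\rm
A {\bf prior} is a probability space $(\mathcal D,\Sigma,\mu)$, where $\mathcal D$ is any set of CM preferences and $\Sigma$ contains $\{R\in\mathcal D:zRz'\}$ for all $z,z'\in Z$.
\end{defn}

\noindent The setting of \citet{Goswami} is a special case with $d=1$. There the sets $\{R:zRz'\}$ are intervals in the single-crossing order, and so they are Borel.

\begin{defn}[Mechanism]\rm
A {\bf mechanism} is a measurable map $F=(t_F,q_F):\mathcal D\to Z$. It is {\bf strategy-proof} if $F(R)\,R\,F(R')$ for all $R,R'\in\mathcal D$, and {\bf individually rational} if $F(R)\,R\,(0,0)$ for all $R\in\mathcal D$. We call it {\bf admissible} if it is both. Its revenue is $E[F]=\int t_F\,d\mu$. Its {\bf size} is the number of non-null bundles in its range $Rn(F)$.
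\end{defn}

\noindent A finite list of bundles that includes $(0,0)$ induces an admissible mechanism: give each $R$ the first $R$-best bundle in the list.

\begin{defn}[Bounded Income Effects]\rm
For $\kappa\geq1$, let $\mathcal C_d(\kappa)$ be the set of CM preferences having a utility representation $u$ such that, for all $t,x\geq0$ and $q,q'\in[0,1]^d$,
\begin{align}
u(t+\|q-q'\|,q)&\leq u(t,q'),\label{eq:wtp}\\
x\leq u(t,q)-u(t+x,q)&\leq\kappa x.\label{eq:money}
\end{align}
\end{defn}

\noindent Condition \eqref{eq:wtp} says that the buyer pays at most $\|q-q'\|$ to exchange $q'$ for $q$. In particular, admissible mechanisms never charge more than $1$. Condition \eqref{eq:money} bounds the variation in the marginal utility of money. The class $\mathcal C_d(1)$ consists of the quasilinear preferences with strictly increasing, $1$-Lipschitz valuations.

\begin{defn}[Worst-Case Loss]\rm
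For an integer $k\geq1$, let
\[
L_d(k,\kappa)=\sup\Big(E[F]-\sup_G E[G]\Big).
\]
The outer supremum is over all priors with $\mathcal D\subseteq\mathcal C_d(\kappa)$ and all admissible $F$. The inner one is over all admissible $G$ of size at most $k$.
\end{defn}

\section{\bf The Results}\label{sec:result}

\begin{theorem}\label{thm:main}\rm
Fix $d\geq1$. For an integer $k\geq1$ and a real $\kappa\geq1$, let $M>0$ be the solution of $M^2\kappa^M=k^{1/d}$.
\begin{itemize}
\item[(a)] There is $c_d>0$, depending only on $d$, such that for all $k$ and $\kappa$,
\[
c_d\min\{1,1/M\}\leq L_d(k,\kappa)\leq3\min\{1,1/M\}.
\]
\item[(b)] Along every sequence of pairs $(k,\kappa)$ with $M\to\infty$ and $\kappa^M\to\infty$,
\[
L_d(k,\kappa)=\frac{1+o(1)}{2M}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $n=k^{1/d}$, $\lambda=\log\kappa$ and $L=L_d(k,\kappa)$. Step 1 gives an upper bound, Steps 2--4 give a lower bound, and Step 5 chooses the parameters.

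\step{1} We show that for every integer $\ell\geq1$,
\begin{equation}\label{eq:upper}
L\leq\frac1{2\ell}+\frac{2\ell\kappa^\ell}{n}.
\end{equation}
Fix a prior on $\mathcal C_d(\kappa)$ and an admissible $F$. For $\xi\in(0,1)$ put $\pi_j=(j-\xi)/\ell$, $j=1,\dots,\ell$. For $x\in[0,1]$ let $\langle x\rangle$ be the largest element of $\{0,\pi_1,\dots,\pi_\ell\}$ not exceeding $x$. The difference $x-\langle x\rangle$ is at most $1/\ell$ times the fractional part of $\ell x+\xi$, so its average over $\xi$ is at most $1/(2\ell)$. We may therefore fix $\xi$ such that
\begin{equation}\label{eq:shift}
\int\langle t_F\rangle\,d\mu\geq E[F]-\frac1{2\ell}.
\end{equation}

Partition $[0,1]^d$ into $\lfloor n\rfloor^d\leq k$ cubes of side $\delta=1/\lfloor n\rfloor\leq2/n$. Consider a cube $Q$ that contains an allocation made by $F$. Let $q_Q$ be the upper corner of its closure. Let $t_Q$ and $T_Q$ be the infimum and the supremum of $\{t:(t,q)\in Rn(F),\ q\in Q\}$. Strategy-proofness and \eqref{eq:wtp} give $T_Q\leq t_Q+\delta$. The \emph{level} of $Q$ is the number of indices $j$ with $\pi_j\leq T_Q$.

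Define discounts by $e_1=0$ and $e_{j+1}=\kappa(\delta+e_j)$. For each cube $Q$ of level $j\geq1$ with $t_Q\geq e_j$, offer the bundle $(t_Q-e_j,q_Q)$. List these bundles by decreasing level, followed by $(0,0)$. The induced mechanism $G$ has size at most $k$. We claim that
\begin{equation}\label{eq:pointwise}
t_G(R)\geq\langle t_F(R)\rangle-\delta-e_\ell\qquad\text{for every }R\in\mathcal D.
\end{equation}

Let $q_F(R)$ lie in the cube $Q$, of level $j$. If $j=0$ or $t_Q<e_j$, the right side of \eqref{eq:pointwise} is not positive. Otherwise let $u$ represent $R$ as in \eqref{eq:wtp}--\eqref{eq:money}, and put $U=u(F(R))\geq u(0,0)$. By monotonicity and \eqref{eq:money}, the bundle offered for $Q$ has utility at least $U+e_j$.

Now consider the bundle offered for a cube $Q'$ of level $i<j$. Every $(t,q)\in Rn(F)$ with $q\in Q'$ satisfies $u(t+\delta,q_{Q'})\leq u(t,q)\leq U$. Taking the infimum of such $t$ gives $u(t_{Q'}+\delta,q_{Q'})\leq U$. Hence
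\[
u(t_{Q'}-e_i,q_{Q'})\leq U+\kappa(\delta+e_i)=U+e_{i+1}\leq U+e_j.
\]
So $G(R)$ comes from a cube of level at least $j$, and its price is at least $\pi_j-\delta-e_\ell$. Since $\langle t_F(R)\rangle\leq\pi_j$, this proves \eqref{eq:pointwise}. Finally, $\delta+e_\ell=\delta(1+\kappa+\dots+\kappa^{\ell-1})\leq2\ell\kappa^\ell/n$, so \eqref{eq:shift} and \eqref{eq:pointwise} give \eqref{eq:upper}.

\step{2} We construct the priors for the lower bound. The parameters are integers $m,W\geq1$ and reals $0<\sigma\leq\tau\leq1/4$. For $y\in\mathbb R^d$, let $\overline y$ be the mean of its coordinates and $y^+$ its coordinatewise positive part. Put
\[
p(q)=(1-\tau)\overline q,\qquad N(y)=\tau\,\overline{y^+}+(1-\tau-\sigma)\,\overline{(-y)^+},
\]
and, for $s\in\mathbb R^d$,
\begin{equation}\label{eq:v}
v_s(q)=p(q)-N(s-q)=p(s)-\overline{(s-q)^+}+\sigma\,\overline{(q-s)^+}.
\end{equation}
The function $N$ is positively homogeneous and subadditive, and $N(y)\geq(\tau/d)\sum_r|y_r|$. The function $v_s$ is $1$-Lipschitz and strictly increasing in each coordinate. For $s,q\in[0,1]^d$ we have $v_s(q)\leq p(s)+\sigma$.

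Let $h=(1-2\tau)/m$ and $\eta=(1-\tau)h$. For $i=1,\dots,m$ define the disjoint slabs
\[
J_i=\{s\in[0,1]^d:\ \tau+(i-\tfrac12)h\leq\overline s\leq\tau+ih\}.
\]
Put $s_0=0$, and draw $s_1,\dots,s_m$ independently, with $s_i$ uniform on $J_i$. Then
\begin{equation}\label{eq:gap}
p(s_j)-p(s_i)\geq\eta\,(j-i-\tfrac12)\qquad(0\leq i\leq j\leq m).
\end{equation}
Define weights by
\begin{equation}\label{eq:weights}
w_0=1,\qquad\log\frac{w_{x+1}}{w_x}=\frac{2\lambda\,(W-x)^+}{W(W+1)}\quad(x=0,1,2,\dots).
\end{equation}
They are nondecreasing, and $w_x=\kappa$ for $x\geq W$. Draw $j$ uniformly from $\{1,\dots,m\}$, independently of the $s_i$. The buyer's preference $R_j$ is represented by
\begin{equation}\label{eq:u}
u_j(t,q)=\max_{0\leq i\leq j}\ w_{j-i}\big(v_{s_i}(q)-t\big).
\end{equation}
Each term of this maximum is continuous and strictly monotone and satisfies \eqref{eq:wtp} and \eqref{eq:money}. These properties pass to a finite maximum, so $R_j\in\mathcal C_d(\kappa)$. Let $\mathcal D$ be the set of all preferences that arise in this way. Let $\Sigma$ consist of the subsets of $\mathcal D$ whose preimage in the space of parameters $(s_1,\dots,s_m,j)$ is Borel, and let $\mu$ be the law of $R_j$.

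By \eqref{eq:v}, $u_j(p(q),q)\leq0$, with equality exactly when $q\in\{s_0,\dots,s_j\}$. Thus $(p(s_j),s_j)$ is the most expensive $R_j$-best bundle in the menu $\{(p(q),q):q\in[0,1]^d\}$, which contains $(0,0)$. Therefore $F(R_j)=(p(s_j),s_j)$ is a well-defined admissible mechanism.

Let $G$ be any admissible mechanism of size at most $k$. List the at most $k+1$ bundles of $Rn(G)\cup\{(0,0)\}$ as $(t_l,q_l)$, and define on $\mathbb R^d$
\begin{equation}\label{eq:a}
a(s)=\max_l\big(v_s(q_l)-t_l\big)=\max_l\big(p(q_l)-t_l-N(s-q_l)\big).
\end{equation}
Write $a_i=a(s_i)$ and $A_i=\max\{a_0,\dots,a_i\}$. The null bundle gives $a_0\geq0$.

\step{3} We show that $G$ cannot control the numbers $a_i$ at scales much finer than $1/n$. Precisely, for every $b\in(0,1)$ there is $c>0$, depending only on $d$, $\tau$ and $b$, such that $\gamma=c/\max\{n,m\}$ satisfies
\begin{equation}\label{eq:anti}
\sum_{i=1}^m\Pr\big(A_{i-1}\leq a_i<A_{i-1}+\gamma\big)\leq bm.
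\end{equation}

In this step $B\geq1$ is a sufficiently large constant depending only on $d$ and $\tau$. The mean of $d$ independent uniform variables on $[0,1]$ has a density bounded away from zero on $[\tau,1-\tau]$. Hence $\vol(J_i)\geq1/(Bm)$. For $\theta\in(0,1)$, to be chosen below, put $\rho=\theta/\max\{n,m\}$ and $\gamma=\theta\rho$. Let
\[
H=\{s:N(s-q_l)<2\rho\text{ for some }l\}.
\]
Then $\vol(H)\leq2k(4d\rho/\tau)^d\leq B\theta$.

Fix $i$ and $x\in\mathbb R$, and let $S=\{s\in J_i\setminus H:x\leq a(s)<x+\gamma\}$. Let $l(s)$ be the least maximizing index in \eqref{eq:a}. For $s\in S$ and $0\leq r\leq\rho$, move $s$ towards $q_{l(s)}$ by setting
\[
\phi_r(s)=s-r\,\frac{s-q_{l(s)}}{N(s-q_{l(s)})}.
\]
This raises term $l(s)$ of \eqref{eq:a} by exactly $r$. By subadditivity it raises every other term by at most $r$. Consequently $l(\phi_r(s))=l(s)$ and $a(\phi_r(s))=a(s)+r$. (This is the familiar fact that additively weighted Voronoi cells are star-shaped.) In particular $\phi_r$ is injective on $S$.

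In polar coordinates about $q_l$ with radius $N$, the map $\phi_r$ reduces a radius of at least $2\rho$ by $r\leq\rho$. Therefore $\vol(\phi_r(S))\geq2^{1-d}\vol(S)$. Further, $\phi_r$ changes each coordinate by at most $d/\tau$ and the mean $\overline s$ by at most $1/(\tau m)$. So all the sets $\phi_r(S)$ lie in one slab of volume at most $B/m$. For $r=0,\gamma,\dots,\lfloor1/\theta\rfloor\gamma$ these sets are disjoint, because $a$ takes disjoint ranges of values on them. There are at least $1/\theta$ of them, and so $\vol(S)\leq2^{d-1}B\theta/m$.

Since $A_{i-1}$ is independent of $s_i$, we may condition on it and take $x=A_{i-1}$. The left side of \eqref{eq:anti} is then at most
\[
\sum_{i=1}^mBm\Big(\vol(J_i\cap H)+\frac{2^{d-1}B\theta}{m}\Big)\leq2^dB^2\theta m.
\]
Taking $\theta=b/(2^dB^2)$ and $c=\theta^2$ proves \eqref{eq:anti}.

\step{4} Put $b=1/(16W^2)$, take $c$ and $\gamma$ from Step 3, and let $C=\max\{8W^2,W/(bc)\}$. This constant depends only on $d$, $\tau$ and $W$. We show that if $Y\geq0$, $m\geq C$ and $m^2\kappa^Y\geq Cn$, then
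\begin{equation}\label{eq:lower}
L\geq\frac{(1-\tau)(1-2\tau)}{m}\left(W-\frac34-\frac{W(W+1)(Y+2)}{2m}\right).
\end{equation}

Fix $s_1,\dots,s_m$ and consider the buyers $R_1,\dots,R_m$ together. As $G$ is admissible, the utility of $R_j$ under $G$ is
\[
V_j=\max_l u_j(t_l,q_l)=\max_{0\leq i\leq j}w_{j-i}a_i\geq0.
\]
Let $G(R_j)=(t,q)$, and let $i=i(j)$ be the least index attaining the maximum in \eqref{eq:u} at this bundle. Then $V_j=w_{j-i}(v_{s_i}(q)-t)\leq w_{j-i}a_i\leq V_j$. Hence
\[
v_{s_i}(q)-t=a_i=V_j/w_{j-i}\geq V_j/\kappa,
\]
and so $t\leq p(s_i)+\sigma-V_j/\kappa$. Put $y_j=(W-j+i(j))^+$, which lies between $0$ and $W$. By \eqref{eq:gap},
\begin{equation}\label{eq:loss}
t_F(R_j)-t_G(R_j)\geq\eta\,(W-\tfrac12-y_j)+V_j/\kappa-\sigma.
\end{equation}
The next buyer can choose the same bundle. By \eqref{eq:weights}, for $j<m$,
\begin{equation}\label{eq:growth}
V_{j+1}\geq w_{j+1-i(j)}\,a_{i(j)}=V_j\exp\left(\frac{2\lambda y_j}{W(W+1)}\right).
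\end{equation}
In particular $V_j$ is nondecreasing. Call $j$ \emph{high} if $V_j\geq\kappa W\eta$. Among the other indices, call $j$ \emph{low} if $V_j<bm\gamma$ and \emph{middle} otherwise.

\emph{High indices.} Here $V_j/\kappa\geq\eta y_j$, so the right side of \eqref{eq:loss} is at least $\eta(W-\frac12)-\sigma$.

\emph{Low indices.} Suppose $i=i(j)\geq1$ for a low $j$. Then $0\leq a_i\leq V_j<bm\gamma$. Also $a_i\geq A_{i-1}$, because earlier indices have weakly larger weights in $V_j$. At most $bm$ such $i$ satisfy $a_i\geq A_{i-1}+\gamma$, since the $r$-th of them has $a_i\geq r\gamma$. By \eqref{eq:anti}, the expected number of the others is at most $bm$. For any fixed $i$, including $i=0$, the sum of $y_j$ over all $j$ with $i(j)=i$ is at most $W+(W-1)+\dots+1\leq W^2$. Therefore
\[
\mathbb E\sum_{j\text{ low}}y_j\leq W^2(2bm+1)\leq\frac m4.
\]

\emph{Middle indices.} These are consecutive, and they satisfy $bm\gamma\leq V_j<\kappa W\eta$. Since $\eta\leq1/m$, the assumptions on $m$ give
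\[
\frac{\kappa W\eta}{bm\gamma}\leq\kappa\,\frac{C\max\{n,m\}}{m^2}\leq\kappa^{Y+1}.
\]
If $\kappa=1$, there are no middle indices. If $\kappa>1$, multiply the inequalities \eqref{eq:growth} over all middle indices except the last. This bounds the sum of their $y_j$ by $W(W+1)(Y+1)/2$. The last one contributes at most $W\leq W(W+1)/2$. In either case,
\[
\sum_{j\text{ middle}}y_j\leq\frac{W(W+1)(Y+2)}2.
\]

Averaging \eqref{eq:loss} over $j$ and over $s_1,\dots,s_m$ now gives
\[
E[F]-E[G]\geq\eta\left(W-\frac12-\frac14-\frac{W(W+1)(Y+2)}{2m}\right)-\sigma.
\]
This holds for every admissible $G$ of size at most $k$. Since $C$ does not depend on $\sigma$, we may let $\sigma\to0$, and \eqref{eq:lower} follows.

\step{5} Recall that $n=M^2\kappa^M$. For an integer $1\leq\ell\leq M$, inequality \eqref{eq:upper} gives
\begin{equation}\label{eq:upper2}
L\leq\frac1{2\ell}+\frac{2\kappa^{\ell-M}}M.
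\end{equation}

For (a), we always have $L\leq1$. If $M\geq1$, take $\ell=\lfloor M\rfloor\geq M/2$ in \eqref{eq:upper2} to get $L\leq3/M$. For the lower bound take $W=1$, $\tau=1/4$, $Y=M$ and $m=\lceil\max\{C,24\}\max\{1,M\}\rceil$. The assumptions of Step 4 hold, and $(Y+2)/m\leq1/8$. So \eqref{eq:lower} gives $L\geq3/(64m)$. Here $C$ depends only on $d$, which proves (a).

For (b), fix $\tau$ and $W$, and note that $\kappa^{\tau M}\to\infty$. Taking $\ell=\lfloor(1-\tau)M\rfloor$ in \eqref{eq:upper2} gives
\[
\limsup ML\leq\frac1{2(1-\tau)}.
\]
Next take $Y=(1+\tau)M$ and $m=\lceil WM\rceil$. Then $m\to\infty$ and $m^2\kappa^Y\geq\kappa^{\tau M}n$, so the assumptions of Step 4 eventually hold. By \eqref{eq:lower},
\[
\liminf ML\geq\frac{(1-\tau)(1-2\tau)}W\left(W-\frac34-\frac{(W+1)(1+\tau)}2\right).
\]
Both bounds tend to $1/2$ as $W\to\infty$ and $\tau\to0$.
\end{proof}

\noindent Let $K_d(\epsilon,\kappa)$ be the least $k$ with $L_d(k,\kappa)\leq\epsilon$.

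\begin{cor}\label{cor:size}\rm
Fix $d\geq1$.
\begin{itemize}
\item[(i)] For every fixed $\kappa>1$,
\[
\lim_{k\to\infty}L_d(k,\kappa)\log k=\lim_{\epsilon\to0}\epsilon\log K_d(\epsilon,\kappa)=\frac d2\log\kappa.
\]
\item[(ii)] $L_d(k,1)$ has order $k^{-1/(2d)}$, and $K_d(\epsilon,1)$ has order $\epsilon^{-2d}$ as $\epsilon\to0$.
\item[(iii)] $L_d(k,\kappa)\geq c_d$ whenever $\kappa\geq k^{1/d}$.
\end{itemize}
\end{cor}

\begin{proof}
For fixed $\kappa>1$ we have $M\sim\log k/(d\log\kappa)$, so Theorem \ref{thm:main}(b) gives the first limit. The loss is positive for every $k$, so $K=K_d(\epsilon,\kappa)\to\infty$ as $\epsilon\to0$. The second limit follows from $L_d(K,\kappa)\leq\epsilon<L_d(K-1,\kappa)$. Parts (ii) and (iii) follow from Theorem \ref{thm:main}(a), since $M=k^{1/(2d)}$ in (ii) and $M\leq1$ in (iii).
\end{proof}

\noindent By (iii), no rate of approximation holds uniformly over all priors on CM preferences, even with one good and payments at most one. For each fixed prior, however, approximation is always possible. The next theorem assumes neither \eqref{eq:wtp} nor \eqref{eq:money}.

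\begin{theorem}\label{thm:all}\rm
Let $(\mathcal D,\Sigma,\mu)$ be any prior on CM preferences and let $F$ be admissible. For every $\epsilon>0$ there is an admissible $G$ with finite range such that
\[
\mu\{R:t_G(R)<t_F(R)-\epsilon\}<\epsilon.
\]
Consequently the supremum of revenue over admissible mechanisms, finite or infinite, equals the supremum over admissible mechanisms with finite range.
\end{theorem}

\begin{proof}
We build the menu from the most expensive bundles downwards.

\step{1} Choose $m\geq1$ with $\mu\{t_F>(m+1)\epsilon\}<\epsilon/2$. For $j=1,\dots,m$ let
\[
\Omega_j=\{R:j\epsilon<t_F(R)\leq(j+1)\epsilon\}.
\]
Let $X$ be the closure of $\{(0,0)\}\cup\{(t,q)\in Rn(F):t\leq(m+1)\epsilon\}$. This set is compact. By admissibility and continuity, $F(R)\,R\,y$ for all $R\in\mathcal D$ and $y\in X$. For $\delta>0$, let $X(\delta)$ be the countable set of bundles with rational coordinates at distance less than $\delta$ from $X$. It contains $(0,0)$.

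\step{2} Put $\delta_m=1$. For $j=m,\dots,1$ we choose a finite set $S_j$ and a number $\delta_{j-1}$, given $\delta_j$. Let $D_j=\{(t,q)\in X(\delta_j):t>j\epsilon\}$. For finite $S\subseteq D_j$ and $\delta>0$, the set
\[
\Gamma(S,\delta)=\{R:\text{some }z\in S\text{ satisfies }zPy\text{ for all }y\in X(\delta)\}
\]
belongs to $\Sigma$. It grows as $S$ grows and as $\delta$ falls.

Every $R\in\Omega_j$ lies in one of these sets. Indeed, a slight reduction of the payment in $F(R)$ gives a strictly better bundle. Strict upper contour sets are open, so some $z\in D_j$ satisfies $zPF(R)$. The open set $\{y:zPy\}$ contains the compact set $X$, and hence it contains $X(\delta)$ for some $\delta>0$.

As $D_j$ is countable, continuity of $\mu$ from below gives a finite $S_j\subseteq D_j$ and $\delta_{j-1}\in(0,\delta_j]$ such that
\[
\mu\big(\Omega_j\setminus\Gamma(S_j,\delta_{j-1})\big)<\frac\epsilon{2m}.
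\]

\step{3} Let $G$ be induced by any listing of $\{(0,0)\}\cup S_1\cup\dots\cup S_m$. The null bundle and $S_1,\dots,S_{j-1}$ all lie in $X(\delta_{j-1})$. So a buyer $R\in\Omega_j\cap\Gamma(S_j,\delta_{j-1})$ chooses from $S_j\cup\dots\cup S_m$, and pays more than $j\epsilon\geq t_F(R)-\epsilon$. A buyer with $t_F(R)\leq\epsilon$ also pays at least $t_F(R)-\epsilon$. The remaining buyers have measure less than $\epsilon$, which proves the first claim.

For every $T>0$ it follows that $E[G]\geq\int\min\{t_F,T\}\,d\mu-\epsilon-T\epsilon$. Letting $\epsilon\to0$ and then $T\to\infty$ proves the second claim.
\end{proof}

\noindent Unlike the construction of \citet{Goswami}, this one uses bundles outside $Rn(F)$. That cannot be avoided. For the prior in Step 2 of the proof of Theorem \ref{thm:main}, a given finite subset of $Rn(F)$ almost surely contains no bundle that the buyer weakly prefers to $(0,0)$.

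Finally, suppose that two buyers share one good. A mechanism now assigns to each pair of preferences a pair of bundles whose shares sum to at most one. It is admissible if, for each buyer and each fixed report of the other, it is strategy-proof and individually rational. Revenue is the expected sum of the payments.

\begin{prop}\label{prop:two}\rm
There are two buyers with correlated quasilinear CM preferences, and an admissible $F$ with $E[F]>0$, such that $E[G]\leq\frac{20}{21}E[F]$ for every admissible $G$ with finite range.
\end{prop}

\begin{proof}
For $s\in[1,2]$, buyer 1 has two possible preferences, $R_s$ and $R'_s$. They are represented by
\[
s\min\{q,\tfrac12\}+\beta\,(q-\tfrac12)^+-t,
\]
with $\beta=1/4$ and $\beta=1/2$ respectively. Buyer 2 has utility $yq-t$, where $y\in[2,16]$. Draw $s$ uniformly from $[1,2]$, and then one of the profiles $(R_s,2s)$, $(R'_s,2s)$, $(R_s,8s)$ with equal probabilities.

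The mechanism $F$ offers buyer 2 the whole good, at price $8s$ if buyer 1 reports $R_s$ and at price $2s$ if she reports $R'_s$. Buyer 2 accepts when indifferent. It offers buyer 1 half of the good at price $y/4$. When indifferent, $R_s$ accepts and $R'_s$ declines. Buyer 1 accepts only if $y<2s$, or if $y=2s$ and she reports $R_s$. In both cases buyer 2 declines, so $F$ is feasible and admissible. Its payments over the three profiles sum to $s/2+2s+8s=21s/2$.

Let $G$ be admissible with finite range. Let $(t,x)$ and $(t',x')$ be the bundles of buyer 1 at the first two profiles. Suppose $x>x'$. Adding her two incentive constraints gives $(x-\frac12)^+\leq(x'-\frac12)^+$, so $x\leq\frac12$. The constraints then give $t-t'=s(x-x')$. As the range is finite, this can happen for only finitely many $s$.

For every other $s$ we have $x\leq x'$. By individual rationality, the payment of buyer 1 at the first profile and both payments at the second sum to at most $sx+sx'+2s(1-x')\leq2s$. Let $(t_L,q_L)$ and $(t_H,q_H)$ be the bundles of buyer 2 at the first and third profiles. Then $t_L\leq2sq_L$ and $t_H\leq t_L+8s(q_H-q_L)$, so $t_L+t_H\leq8sq_H$. Buyer 1 pays at most $s(1-q_H)$ at the third profile. The total over the three profiles is therefore at most $2s+8s=10s$. Integrating over $s$ completes the proof.
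\end{proof}

\section{\bf Concluding Remarks}\label{sec:con}

With one buyer, continuity and monotonicity are enough for finite range mechanisms to approximate the optimal revenue. Single-crossing and quasilinearity matter for the number of bundles required. On $\mathcal C_d(\kappa)$ this number is exponential in $1/\epsilon$ for every fixed $\kappa>1$, and Corollary \ref{cor:size} identifies the constant in the exponent.

Our lower bounds concern the worst case, and the priors that attain them depend on $k$. A particular prior may allow much faster convergence. When $\kappa^M$ stays bounded, as in the quasilinear case, Theorem \ref{thm:main} gives the order of the loss but not its leading constant. We also leave open whether the failure in Proposition \ref{prop:two} can occur with independent buyers.

\end{document}
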